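\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Generalized barycenters between independent samples]{Generalized Wasserstein barycenters between independent samples of agreeing projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We draw $n$ independent points from each of $p$ linear projections of a probability density, and ask how closely a generalized Wasserstein barycenter fits the $p$ clouds. For regular densities, we determine the order of the optimal cost for every family of projections. It is governed by an explicit rational number $\kappa$, which plays the role of the dimension in the Ajtai--Koml\'os--Tusn\'ady theorem. The order is $n^{-2/\kappa}$ if $\kappa>2$. If $0<\kappa\le 2$ it is $1/n$, multiplied by $\log n$ exactly when two of the subspaces share a plane. These orders are attained with $n$ equal masses. We also show that Gaussian distributions have the same exponent.
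\end{abstract}

\maketitle

\section{Introduction}

In most applications of optimal transport, probability measures are known through samples, and two samples of the same measure are never equal. The optimal matching theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT} quantifies their difference. For two independent uniform samples of size $n$ in $[0,1]^k$, the squared Wasserstein distance has order $1/n$ if $k=1$, $(\log n)/n$ if $k=2$, and $n^{-2/k}$ if $k\ge3$.

Delon, Gozlan and Saint-Dizier \cite{DGS} extended the barycenters of Agueh and Carlier \cite{AC} to measures that live on different spaces. Given linear maps $P_i:\R^d\to\R^{d_i}$, probability measures $\nu_i$ on $\R^{d_i}$ and positive weights $\lambda_1,\dots,\lambda_p$, they consider
\begin{equation}\label{GWB}
\min_{\mu\in\mathcal P_2(\R^d)}\ \sum_{i=1}^p\lambda_iW_2^2(\nu_i,P_i\#\mu).\tag{GWB}
\end{equation}
The minimum vanishes when the $\nu_i$ are the projections of a single measure, and otherwise measures their disagreement. Most of their experiments are run on point clouds. This suggests the following question: \emph{if the $\nu_i$ agree, but each of them is sampled separately, how much do the samples disagree?} The question arises for tomographic views recorded one after the other, and for models of overlapping image patches learned from separate data.

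Two bounds follow from the classical theory. Testing \eqref{GWB} with the true measure gives the matching rate in dimension $\max_i d_i$ as an upper bound. Comparing two clouds on their common subspace gives a lower bound. We will see that neither is right in general. For a set $S$ of indices, let
\[
e_S=\sum_{i\in S}d_i-\rank\,(P_i)_{i\in S}
\]
be the number of independent linear relations between the views in $S$. The relevant dimension is
\begin{equation}\label{kappa}
\kappa=\max_{|S|\ge2}\frac{e_S}{|S|-1}.
\end{equation}
For example, take any number $p\geq 2$ of distinct planar views of a regular density in $\R^3$. The cost is of order $1/n$, although each cloud is at squared distance $(\log n)/n$ from its own law. For five generic three-dimensional views in $\R^6$, any two clouds can be fitted exactly, but the cost for all five is of order $n^{-8/9}$.

To our knowledge, this question has not been studied. The fine results on optimal matching, such as \cite{AST,AGT} for planar domains and \cite{LZ} for Gaussian samples, concern one or two clouds in the same space. The reconstruction of one cloud from its own projections is studied in \cite{TFD}; there the cost is zero. With $n$ equal masses, our problem is a random $p$-index assignment problem. For independent costs, its order was determined by Frankston, Kahn, Narayanan and Park \cite{FKNP}. Some dependent costs are treated in \cite{FPT} and, by methods of statistical physics, in \cite{DL}. These results do not cover our setting, where the $n^p$ costs are functions of only $np$ points and vanish along a subspace.

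Our upper bound comes from a different route. We project one common sample, shuffle each cloud, and compare the law of the result with that of independent clouds. Shuffled, or broken, samples are a classical statistical model; see \cite{JWX} for detection with two views and \cite{WH} for recovery with several. We estimate their entropy by removing one tuple at a time, an idea which comes from Radhakrishnan's proof of Bregman's theorem \cite{Rad} (see also \cite{CK}). Alone, this loses logarithms. The main new step is to show that the deficit in this entropy bound controls a Fisher information, which removes the loss.

The paper is organized as follows. Section~\ref{sec:reminder} collects known tools. In Section~\ref{sec:main}, we state the main result, Theorem~\ref{thm:main}, and prove the lower bounds. The upper bounds are proved in Section~\ref{sec:shuffle}. Section~\ref{sec:gauss} deals with a class of unbounded distributions containing the Gaussian ones. Finally, in Section~\ref{sec:examples}, we compute $\kappa$ for several families of projections, including those of \cite{DGS}.

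\section{A brief reminder on barycenters, matching and entropy}\label{sec:reminder}

Throughout, $p\ge2$, $d_i\geq 1$, and the maps $P_i$ are surjective. We write $[n]=\{1,\dots,n\}$. For $S\subset[p]$ we put $P_S=(P_i)_{i\in S}$ and $d_S=\sum_{i\in S}d_i$, so that $e_S$ is the codimension of $\im P_S$ in $\R^{d_S}$. We set $D=d_{[p]}$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the sample size $n$ or on the time $t$ introduced below, and $\asymp$ denotes equality up to such constants.

\begin{proposition}[{\cite[Section 3.4]{DGS}}]\label{prop:MM}
Let $q(y)=\min_{x\in\R^d}\sum_i\lambda_i|y_i-P_ix|^2$. The minimum in \eqref{GWB} equals the minimum of $\E\, q(Y)$ over all random vectors $Y=(Y_1,\dots,Y_p)$ with $Y_i\sim\nu_i$.
\end{proposition}

Note that for every nonempty $S$,
\begin{equation}\label{qlower}
q(y)\ge(\min_i\lambda_i)\dist^2(y_S,\im P_S).
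\end{equation}
From the theory of optimal matching we only need the planar lower bound.

\begin{proposition}[Ajtai--Koml\'os--Tusn\'ady \cite{AKT}]\label{prop:AKT}
The empirical measures of two independent uniform samples of size $n$ in a square are at expected $W_1$ distance at least $c\sqrt{(\log n)/n}$.
\end{proposition}

Let now $(\Omega,m)$ be either a flat torus $\R^N/\Z^N$ with its uniform measure, or $\R^N$ with the standard Gaussian measure. Let $U$ be a square integrable random point of $\Omega$, and $\xi$ an independent standard Gaussian vector. In the two cases respectively, we set
\begin{equation}\label{noise}
Z_t=U+\sqrt t\,\xi \pmod{\Z^N},\qquad Z_t=e^{-t/2}U+\sqrt{1-e^{-t}}\,\xi .
\end{equation}
For $t>0$, $Z_t$ has a smooth positive density $f_t$ with respect to $m$. Its entropy and Fisher information are
\[
H(t)=\int f_t\log f_t\,dm,\qquad I(t)=\int|\nabla\log f_t|^2f_t\,dm .
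\]
De Bruijn's identity reads $H'=-I/2$. On the torus, the logarithmic Sobolev inequality $I\ge8\pi^2H$ holds for every $N$ (see \cite[Chapter 5]{BGL} for both facts), so that
\begin{equation}\label{LSI}
H'\le-4\pi^2H .
\end{equation}
The next lemma is an instance of the martingale coupling associated with F\"ollmer's drift \cite{Leh}. The Gaussian case is a rewriting of \cite[inequality (16)]{Mik}, and the same argument works on the torus.

\begin{lemma}\label{lem:transport}
In both cases, $W_2^2(\mathrm{Law}(U),m)\le8\int_0^1H(t)\,dt$.
\end{lemma}

\begin{proof}
Every square integrable martingale $v$ satisfies
\begin{equation}\label{mart}
\E\Big|\int_0^\theta v_s\,ds\Big|^2=2\int_0^\theta(\theta-s)\,\E|v_s|^2\,ds .
\end{equation}
On the torus, fix $0<\varepsilon<T$. For $s\le T-\varepsilon$, let $X$ solve $dX_s=v_s\,ds+dB_s$, where $v_s=\nabla\log f_{T-s}(X_s)$, $X_0$ has density $f_T$, and $B$ is an independent Brownian motion. By the Fokker--Planck equation, $X_s$ has density $f_{T-s}$. The function $h=\log f$ solves $\partial_th=\frac12\Delta h+\frac12|\nabla h|^2$, so It\^o's formula gives $dv_s=\nabla^2h_{T-s}(X_s)\,dB_s$. Thus $v$ is a martingale. Comparing $X_{T-\varepsilon}$ with $X_0+B_{T-\varepsilon}$, we get from \eqref{mart} and an integration by parts
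\[
W_2^2(f_\varepsilon m,f_{2T-\varepsilon}m)\le2\int_\varepsilon^T(t-\varepsilon)I(t)\,dt\le4\int_0^\infty H(t)\,dt .
\]
Let $T\to\infty$ and $\varepsilon\to0$, and note that $\int_1^\infty H\le H(1)\le\int_0^1H$ by \eqref{LSI}.

In the Gaussian case, replacing $U$ by $Z_\varepsilon$ and letting $\varepsilon\to0$, we may assume that $U$ has finite entropy and Fisher information. F\"ollmer's drift is then a martingale $v$ on $[0,1]$ such that $B_1+\int_0^1v_s\,ds$ has the law of $U$ and $\E|v_s|^2=I(-\log s)/s$; see \cite[Section 3, (7), (8) and (12)]{Mik}. By \eqref{mart}, the squared distance is at most
\[
2\int_0^\infty(1-e^{-t})I(t)\,dt=4\int_0^\infty e^{-t}H(t)\,dt .
\]
We conclude since $H$ is nonincreasing.
\end{proof}

\section{Generalized barycenters of independent samples}\label{sec:main}

\subsection{The order of the optimal cost}
Let $\gamma\in\mathcal P_2(\R^d)$ and $\nu_i=P_i\#\gamma$. Let $X_i^b$, for $i\in[p]$ and $b\in[n]$, be independent, with $X_i^b\sim\nu_i$. Define
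\[
\nu_i^n=\frac1n\sum_{b=1}^n\delta_{X_i^b},\qquad\F_n(\mu)=\sum_{i=1}^p\lambda_iW_2^2(\nu_i^n,P_i\#\mu).
\]
We denote by $V_n$ the minimum of $\F_n$ over $\mathcal P_2(\R^d)$, and by $V_n^*$ its minimum over the measures $\frac1n\sum_{b=1}^n\delta_{x^b}$. Thus $V_n\le V_n^*$. Optimizing the locations of equal masses is one of the numerical strategies used in \cite{DGS}.

If $\kappa=0$, then $P_{[p]}$ is onto and $V_n^*=0$ for all clouds. We assume from now on that $\kappa>0$.

\begin{definition}
The measure $\gamma$ is \emph{regular} if it has compact support and a bounded density, and if each $\nu_i$ is the image of the uniform measure under a bi-Lipschitz map $T_i:[0,1]^{d_i}\to\R^{d_i}$.
\end{definition}

Positive Lipschitz densities on $[0,1]^d$ are regular for coordinate projections. Regular measures exist for every family $(P_i)$; see Section~\ref{sec:regular}. Observe also that $e_{\{i,j\}}$ is the dimension of the common subspace $\im P_i^T\cap\im P_j^T$.

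\begin{theorem}\label{thm:main}
If $\gamma$ is regular, then $\E V_n\asymp\E V_n^*\asymp r_n$, where
\[
r_n=\begin{cases}
n^{-2/\kappa}&\text{if }\kappa>2,\\[2pt]
n^{-1}\log(n+1)&\text{if $\kappa=2$ and $e_{\{i,j\}}=2$ for some $i\ne j$},\\[2pt]
n^{-1}&\text{in all other cases.}
\end{cases}
\]
\end{theorem}

In particular, the critical dimension $\kappa=2$ produces no logarithm when it is reached only by groups of three or more views.

\subsection{Lower bounds}
The three regimes correspond to three obstructions: the means of the clouds, the lack of nearly compatible tuples, and planar matching.

\begin{proposition}\label{prop:lower}
Suppose that $\gamma$ has a density bounded by $Ce^{-c|x|^2}$. Then
\[
\E V_n\ge c\max(n^{-1},n^{-2/\kappa}).
\]
If $\gamma$ is regular and $e_{\{i,j\}}=2$ for some $i\neq j$, then also $\E V_n\ge c\,n^{-1}\log(n+1)$.
\end{proposition}

\begin{proof}
Since $\kappa>0$, there is a unit vector $(\zeta_1,\dots,\zeta_p)$ orthogonal to $\im P_{[p]}$. By Proposition~\ref{prop:MM}, \eqref{qlower} and Jensen's inequality,
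\[
\E V_n\ge c\,\E\Big(\frac1n\sum_{i,b}\zeta_i\cdot X_i^b\Big)^2\ge\frac cn\sum_i\mathrm{Var}(\zeta_i\cdot X_i^1).
\]
The last sum is positive because the $\nu_i$ have densities.

Next, let $S$ attain the maximum in \eqref{kappa}. The density of $\bigotimes_{i\in S}\nu_i$ is bounded by $Ce^{-c|y|^2}$, so this measure gives mass at most $C\delta^{e_S}$ to the $\delta$-neighborhood of $\im P_S$. The number $N_\delta$ of tuples $(X_i^{a_i})_{i\in S}$ in this neighborhood therefore satisfies $\E N_\delta\le Cn^{|S|}\delta^{e_S}$. A coupling of the $\nu_i^n$ gives mass at most $1/n$ to each such tuple. Hence, by \eqref{qlower},
\[
\E V_n\ge c\,\delta^2\,\E(1-N_\delta/n)\ge c\,\delta^2\big(1-Cn^{|S|-1}\delta^{e_S}\big).
\]
Taking for $\delta$ a small multiple of $n^{-1/\kappa}$ proves the first assertion.

Finally, let $e_{\{i,j\}}=2$. There are linear maps $Q_i,Q_j$ onto $\R^2$ with $Q_iP_i=Q_jP_j$. By the triangle inequality,
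\[
V_n\ge c\,W_1^2(Q_i\#\nu_i^n,Q_j\#\nu_j^n)=\frac{c}{n^2}\Big\|\sum_{b=1}^n\Delta_b\Big\|^2,\qquad\Delta_b=\delta_{Q_iX_i^b}-\delta_{Q_jX_j^b},
\]
where $\|\cdot\|$ is the Kantorovich--Rubinstein norm. The $2n$ points involved are independent, with common law $Q_i\#\nu_i$. By regularity, the density of $\nu_i$ is bounded below on an open set. So this law is a mixture, one component of which is uniform on a square and has weight $\alpha>0$.

Generate each point by first choosing its component, and let $\Lambda$ be the set of $b$ for which both points come from the uniform one. Given $\Lambda$, the $\Delta_b$ are independent and symmetric. Jensen's inequality and Proposition~\ref{prop:AKT} give
\[
\E\Big\|\sum_{b=1}^n\Delta_b\Big\|\ge\E\Big\|\sum_{b\in\Lambda}\Delta_b\Big\|\ge c\,\E\sqrt{|\Lambda|\log|\Lambda|},
\]
with $0\log 0=0$. Since $|\Lambda|$ is binomial with parameters $n$ and $\alpha^2$, this is at least $c\sqrt{n\log n}$ for large $n$. Small values of $n$ are covered by the first assertion.
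\end{proof}

\section{Study of shuffled samples}\label{sec:shuffle}

\subsection{Link with the barycenter problem}
For $i\in[p]$, let $(\Omega_i,m_i)$ be a space of dimension $d_i$ as in Section~\ref{sec:reminder}. We take all of them to be tori, or all to be Gaussian spaces. Let $(\Omega,m)$ be their product, and let $U=(U_1,\dots,U_p)$ be a random point of $\Omega$ with $U_i\sim m_i$.

A \emph{shuffled $n$-sample} of a random point $Z\in\Omega$ is the array
\[
Y=(Y_i^b)_{i\in[p],\,b\in[n]}\in\Omega^n,\qquad Y_i^b=Z_i^{\sigma_i(b)},
\]
where $Z^1,\dots,Z^n$ are copies of $Z$ and $\sigma_1,\dots,\sigma_p$ are uniform permutations of $[n]$, all independent. Let $H_n(t)$ and $I_n(t)$ be the entropy and the Fisher information, with respect to $m^{\otimes n}$, of a shuffled $n$-sample of the point $Z_t$ defined in \eqref{noise}. We set $H_0=0$ and
\[
J_n=\int_0^1H_n(t)\,dt .
\]
Shuffling commutes in law with the addition of noise. Therefore de Bruijn's identity, Lemma~\ref{lem:transport} and, on tori, inequality \eqref{LSI} apply to $H_n$ and $I_n$. By convexity of the entropy, $H_n\le nH_1<\infty$.

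\begin{lemma}\label{lem:link}
Let $X\sim\gamma$, and suppose that $\Phi_i(U_i)=P_iX$ almost surely, for some Lipschitz maps $\Phi_i:\Omega_i\to\R^{d_i}$. Then $\E V_n^*\le CJ_n/n$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:transport}, a shuffled $n$-sample $Y$ of $U$ can be coupled with $\tilde Y\sim m^{\otimes n}$ so that $\E\dist^2(Y,\tilde Y)\le8J_n$. The points $X_i^b=\Phi_i(\tilde Y_i^b)$ are independent, with laws $\nu_i$. On the other hand, there almost surely exists a measure $\mu=\frac1n\sum_b\delta_{x^b}$ such that $P_i\#\mu=\frac1n\sum_b\delta_{\Phi_i(Y_i^b)}$ for all $i$, since shuffling does not change empirical measures. Thus
\[
V_n^*\le\F_n(\mu)\le\frac1n\sum_{i,b}\lambda_i|\Phi_i(\tilde Y_i^b)-\Phi_i(Y_i^b)|^2\le\frac Cn\dist^2(Y,\tilde Y).\qedhere
\]
\end{proof}

\subsection{Removing one tuple}
In this subsection and the next, $t>0$ is fixed and omitted from the notation, and constants depend only on $p$ and $D$. Let $\ell$ be the density of $Z=Z_t$ with respect to $m$, and $\ell_S$ the density of $(Z_i)_{i\in S}$ with respect to $m_S=\bigotimes_{i\in S}m_i$. Thus $\ell_{\{i\}}=1$. We put
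\[
\beta=\beta_n(t)=\sum_{|S|\ge2}n^{1-|S|}\|\ell_S\|_\infty\in[1/n,\infty].
\]
For $y\in\Omega^n$ and $a\in[n]^p$, let $y[a]=(y_1^{a_1},\dots,y_p^{a_p})\in\Omega$, and let $y\setminus a\in\Omega^{n-1}$ be the array obtained by deleting these $p$ entries. A shuffled $n$-sample $Y$ of $Z$ has density
\[
f_n(y)=\frac1{(n!)^{p}}\sum_{\sigma_1,\dots,\sigma_p}\ \prod_{b=1}^n\ell\big(y_1^{\sigma_1(b)},\dots,y_p^{\sigma_p(b)}\big),
\]
and we set $f_0=1$.

\begin{lemma}\label{lem:local}
Let $a,a'\in[n]^p$.
\begin{enumerate}
\item The density $R$ of $Y[a]$ does not depend on $a$, and $R\le\prod_{|S|\ge2}(1+n^{1-|S|}\ell_S)$.
\item If $\beta<1$, the joint density of the distinct entries appearing in $Y[a]$ or $Y[a']$ is everywhere within $C\beta$ of $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Partition the positions $(j,b)$ under consideration according to the value of $\sigma_j(b)$. A block $B$ contains at most one position with a given $j$, so it can be viewed as a subset of $[p]$. Given the partition $\Pi$, the joint density of the entries is $\prod_{B\in\Pi}\ell_B$. There are at most $n^{|\Pi|}$ ways to assign values to the blocks.

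In (1), each assignment has probability $n^{-p}$. So $\Prob(\Pi)\le\prod_{B\in\Pi}n^{1-|B|}$, and the claim follows by expanding the product over $S$.

In (2), we have $n\ge2$ and there are at most two positions for each $j$. So $\Prob(\Pi)\le2^p\prod_{B\in\Pi}n^{1-|B|}$. Since $\beta<1$, the partitions with a block of size at least two contribute at most $C\beta$ to the density. Their total probability is at most $C/n\le C\beta$. Given the remaining partition, the density is $1$.
\end{proof}

Fix a position $(i,b)$. Below, $\sum_a$ runs over the $n^{p-1}$ elements $a\in[n]^p$ with $a_i=b$. Sorting the terms of $f_n$ according to the factor that contains $y_i^b$, we find
\begin{equation}\label{expansion}
f_n(y)=n^{1-p}\sum_a\ell(y[a])\,f_{n-1}(y\setminus a).
\end{equation}
The numbers
\[
w_a(y)=n^{1-p}\,\ell(y[a])\,f_{n-1}(y\setminus a)/f_n(y)
\]
therefore sum to $1$. They form the conditional law, given $Y=y$, of the tuple to which $Y_i^b$ belonged before shuffling. For every integrable $\Psi$,
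\begin{equation}\label{bayes}
\E\sum_aw_a(Y)\,\Psi(Y[a],Y\setminus a)=\iint\Psi(z,y')\,\ell(z)f_{n-1}(y')\,dm(z)\,dm^{\otimes(n-1)}(y').
\end{equation}
We compare $w$ with explicit weights. Given $\omega:\Omega\to(0,1]$ with $\log\omega\in L^1(\ell m)$, let
\[
g_a(y)=n^{1-p}(\ell\omega)(y[a]),\qquad K=\sum_a\Big(w_a\log\frac{w_a}{g_a}-w_a+g_a\Big)\ge0 .
\]
Since $w_a/g_a=f_{n-1}(y\setminus a)/\big(f_n(y)\,\omega(y[a])\big)$, formula \eqref{bayes} gives
\begin{equation}\label{deficit}
\E K(Y)=H_{n-1}-H_n-\int\ell\log\omega\,dm+\int\ell\omega R\,dm-1 .
\end{equation}

\begin{proposition}\label{prop:crude}
For all $n\ge1$,
\[
H_n-H_{n-1}\le\sum_{|S|\ge2}\int\log\big(1+n^{1-|S|}\ell_S\big)\,\ell\,dm .
\]
\end{proposition}

\begin{proof}
Take $\omega=\prod_{|S|\ge2}(1+n^{1-|S|}\ell_S)^{-1}$ in \eqref{deficit}, which is allowed because the $\ell_S$ have finite entropy. Then use $K\ge0$ and $\omega R\le1$.
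\end{proof}

\subsection{Control of the Fisher information}
The preceding proof discards $\E K$. We now show that this term is large enough to pay for the Fisher information.

\begin{proposition}\label{prop:key}
Suppose that the $\Omega_i$ are tori. For all $n\ge1$ and $t>0$,
\begin{equation}\label{key}
H_n(t)-H_{n-1}(t)+\frac{c\,t}{n}\,I_n(t)\le C\log\big(1+\beta_n(t)\big),
\end{equation}
where $c,C>0$ depend only on $p$ and $D$.
\end{proposition}

\begin{proof}
Fix a position $(i,b)$, and let $u=\sqrt t\,\nabla_{z_i}\log\ell$. Gaussian integration by parts gives $u(Z)=-\E[\xi_i\mid Z]$. Since $U_i$ is uniform, $\xi_i$ is independent of $Z_i$. Hence, by Jensen's inequality,
\begin{equation}\label{moments}
\E[u(Z)\mid Z_i]=0,\qquad\E|u(Z)|^2\le d_i,\qquad\E\big[e^{|u(Z)|^2/4}\mid Z_i\big]\le M:=2^{D/2}.
\end{equation}
The array $y\setminus a$ does not contain $y_i^b$, so differentiating \eqref{expansion} yields
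\[
s:=\sqrt t\,\nabla_{y_i^b}\log f_n=\sum_aw_au_a,\qquad u_a=u(y[a]).
\]
The quantity $tI_n$ is the sum of $\E|s(Y)|^2$ over the $np$ positions.

Suppose first that $\beta\ge1$. By convexity and \eqref{bayes}, $\E|s|^2\le d_i$, so $tI_n/n\le D$. Then \eqref{key} follows from Proposition~\ref{prop:crude}.

Suppose now that $\beta<1$, and take $\omega=1$. By \eqref{deficit} and Lemma~\ref{lem:local}(2) with $a'=a$,
\begin{equation}\label{EK}
\E K\le H_{n-1}-H_n+C\beta .
\end{equation}
Define
\[
A=\sum_ag_au_a,\qquad G=\sum_ag_ae^{|u_a|^2/8},\qquad\bar G=\E\big[e^{|u(Z)|^2/8}\mid Z_i=y_i^b\big]\le M .
\]
We claim that, for every $y$,
\begin{equation}\label{pointwise}
|s|^2\le324\,MK+2|A|^2+16\,(G-\bar G)^2 .
\end{equation}
For any real numbers $\varphi_a$, Young's inequality $w\varphi\le w\log(w/g)-w+ge^\varphi$ gives
\[
\sum_aw_a\varphi_a\le K+\sum_ag_a(e^{\varphi_a}-1).
\]
The choice $\varphi_a=|u_a|^2/8$ shows that
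\begin{equation}\label{young1}
|s|^2\le8(K+G).
\end{equation}
Next choose $\varphi_a=\theta\,v\cdot u_a$, with $|v|=1$ and $\theta\in[0,1]$. Since $|u|\le2+|u|^2/8$, we have
\[
e^{\varphi_a}-1-\varphi_a\le\theta^2e^{|u_a|}\le8\theta^2e^{|u_a|^2/8}.
\]
Optimizing over $v$, we obtain
\begin{equation}\label{young2}
\theta|s-A|\le K+8\theta^2G .
\end{equation}
There are three cases.
\begin{itemize}
\item If $K>G$, then $|s|^2\le16K$ by \eqref{young1}.
\item If $G>2M$, then $G-\bar G\ge G/2\ge1$, so $G\le2(G-\bar G)^2$. By \eqref{young1}, $|s|^2\le8K+16(G-\bar G)^2$.
\item If $K\le G\le2M$, then \eqref{young2} with $\theta=\sqrt{K/G}$ (or $\theta\to0$ if $K=0$) gives $|s-A|\le9\sqrt{KG}$. So $|s|^2\le2|A|^2+324MK$.
\end{itemize}
This proves \eqref{pointwise}.

Apply Lemma~\ref{lem:variance} below to the coordinates of $u$ and to $e^{|u|^2/8}$. In view of \eqref{moments}, it gives $\E|A|^2+\E(G-\bar G)^2\le C\beta$. Taking expectations in \eqref{pointwise}, using \eqref{EK} and summing over positions, we get
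\[
\frac tn\,I_n\le324\,Mp\,(H_{n-1}-H_n)+C\beta .
\]
Since $\beta\le2\log(1+\beta)$, this is \eqref{key}.
\end{proof}

It remains to prove the variance bound.

\begin{lemma}\label{lem:variance}
Assume that $\beta<1$. Let $\phi\in L^2(\ell m)$ and $\bar\phi(z_i)=\E[\phi(Z)\mid Z_i=z_i]$. Then
\[
\E\Big(n^{1-p}\sum_a(\ell\phi)(Y[a])-\bar\phi(Y_i^b)\Big)^2\le C\beta\int\phi^2\ell\,dm .
\]
\end{lemma}

\begin{proof}
Normalize so that $\int\phi^2\ell\,dm=1$, and let $\psi(z)=\ell(z)\phi(z)-\bar\phi(z_i)$. The left-hand side is the average of $\E[\psi(Y[a])\psi(Y[a'])]$ over the pairs $(a,a')$ with $a_i=a_i'=b$. Let $T=\{j:a_j=a'_j\}$, which contains $i$. The proportion of pairs with a given $T$ is at most $n^{1-|T|}$.

By the Cauchy--Schwarz inequality, $(\int\ell|\phi|\,dm_{T^c})^2\le\ell_T\int\ell\phi^2\,dm_{T^c}$, and $\int\bar\phi^2\,dm_i\le1$. Therefore
\begin{equation}\label{pair}
\int\big|\psi(y[a])\psi(y[a'])\big|\,dm^{\otimes n}=\int\Big(\int|\psi|\,dm_{T^c}\Big)^2dm_T\le4\|\ell_T\|_\infty .
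\end{equation}
If $|T|\ge2$, Lemma~\ref{lem:local}(2) and \eqref{pair} bound the expectation by $C\|\ell_T\|_\infty$. These pairs contribute at most $C\beta$ to the average.

If $T=\{i\}$, the integral of $\psi(y[a])\psi(y[a'])$ against $m^{\otimes n}$ vanishes, because $\int\psi\,dm_{T^c}=0$. By Lemma~\ref{lem:local}(2) and \eqref{pair}, the expectation is then at most $C\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
By Proposition~\ref{prop:lower}, we only have to show that $\E V_n^*\le Cr_n$.

Let $X\sim\gamma$. Multiply each coordinate of $\frac12T_i^{-1}(P_iX)$ by an independent uniform sign, and let $U_i$ be the result modulo $\Z^{d_i}$. Then $U_i$ is uniform on the torus. Moreover $\Phi_i(U_i)=P_iX$ for the Lipschitz map
\[
\Phi_i(z)=T_i\big(2\dist(z_1,\Z),\dots,2\dist(z_{d_i},\Z)\big).
\]
By Lemma~\ref{lem:link}, it suffices to prove that $J_n\le Cnr_n$.

If $U_S$ lies in a given ball of radius $r$, then $P_SX$ lies in a given ball of radius $Cr$. Since $\gamma$ has a bounded density and compact support, this has probability at most $Cr^{\rank P_S}=Cr^{d_S-e_S}$. For $t\le1$, the heat kernel of the torus of dimension $d_S$ is at most $Ct^{-d_S/2}\exp(-\dist^2/4t)$. Integrating it against the law of $U_S$ gives
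\begin{equation}\label{sup}
\|\ell_S\|_\infty\le Ct^{-e_S/2},\qquad0<t\le1 .
\end{equation}
For $x>0$, we have the elementary bounds
\[
\int_0^1\log\big(1+xt^{-e_S/2}\big)\,dt\le C\begin{cases}x&\text{if }e_S<2,\\ x\log(2+1/x)&\text{if }e_S=2,\\ x^{2/e_S}&\text{if }e_S>2.\end{cases}
\]
We use them with $x=Cn^{1-|S|}$. The first line is $O(1/n)$. The second is $O(1/n)$ if $|S|\ge3$, and $O(n^{-1}\log(n+1))$ if $|S|=2$. The third is $O(n^{-2/\kappa})$. In every case it is $O(r_n)$, so
\begin{equation}\label{intbeta}
\int_0^1\log\big(1+\beta_n(t)\big)\,dt\le Cr_n .
\end{equation}

By \eqref{sup}, $H_n(t)\le n\log\|\ell\|_\infty\le Cn\log(2/t)$. So $J_n$ is finite, and an integration by parts gives $\int_0^1tI_n\,dt=2J_n-2H_n(1)$. By \eqref{LSI}, $H_n(t)\ge e^{4\pi^2(1-t)}H_n(1)$ for $t\le1$, whence $J_n\ge2H_n(1)$. Thus $\int_0^1tI_n\,dt\ge J_n$. Integrating \eqref{key} over $(0,1)$ and using \eqref{intbeta}, we arrive at
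\[
\Big(1+\frac cn\Big)J_n\le J_{n-1}+Cr_n .
\]
Since $J_0=0$ and $nr_n$ is nondecreasing, induction gives $J_n\le(C/c)\,nr_n$, with the constants of the last display. \qed

\section{The case of Gaussian distributions}\label{sec:gauss}

For unbounded distributions the functions $\ell_S$ need not be bounded, but Proposition~\ref{prop:crude} still applies. It suffices to identify the exponent, and it gives the exact order when $\kappa>2$.

\begin{theorem}\label{thm:gauss}
Let $\gamma$ have density $e^{-W}$, where $W$ is of class $C^2$ and $\alpha\,\mathrm I_d\le\nabla^2W\le\alpha'\,\mathrm I_d$ for some $0<\alpha\le\alpha'$. This includes all nondegenerate Gaussian measures.
\begin{enumerate}
\item If $\kappa>2$, then $\E V_n\asymp\E V_n^*\asymp n^{-2/\kappa}$.
\item If $\kappa\le2$, then $c\,n^{-1}\le\E V_n\le\E V_n^*\le C_\varepsilon n^{-1+\varepsilon}$ for every $\varepsilon>0$.
\end{enumerate}
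\end{theorem}

\begin{proof}
The lower bounds are in Proposition~\ref{prop:lower}. Fix $\rho>2$ with $\rho\ge\kappa$. We show that $\E V_n^*\le Cn^{-2/\rho}$, which gives both upper bounds.

By Pr\'ekopa's theorem, $\nu_i$ is strongly log-concave. By Caffarelli's contraction theorem \cite{Caf}, the Brenier map $\Phi_i$ from the standard Gaussian measure $m_i$ to such a measure is Lipschitz. It is invertible almost everywhere, and we set $U_i=\Phi_i^{-1}(P_iX)$, with $X\sim\gamma$.

Let $|S|\ge2$, $i\in S$, $S'=S\setminus\{i\}$ and $t\le1$. Given $P_iX$, the point $X$ lies on a translate of $\ker P_i$. By the two bounds on $\nabla^2W$, its conditional density there is at most $Ce^{-\alpha|x-x_0|^2/2}$, where $x_0$ is the mode and $C$ does not depend on the translate. The restriction of $P_{S'}$ to $\ker P_i$ has rank $\rank P_S-d_i=d_{S'}-e_S$. So the conditional probability that $U_{S'}$ lies in a given ball of radius $r$ is at most $Cr^{d_{S'}-e_S}$.

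As in \eqref{sup}, it follows that the conditional Lebesgue density of $Z_{S'}$ given $(P_iX,\xi_i)$, and hence given $Z_i$, is at most $Ct^{-e_S/2}$. Divide by the Gaussian density and use $e_S\le\rho|S'|$. This gives
\[
n^{1-|S|}\ell_S(z)\le\prod_{j\in S'}\Big(Cn^{-1}t^{-\rho/2}e^{|z_j|^2/2}\Big).
\]
Since $\log(1+\prod_j x_j)\le\sum_j\log(1+x_j)$ for $x_j\geq 0$, and $Z_j\sim m_j$, Proposition~\ref{prop:crude} yields
\[
H_n(t)-H_{n-1}(t)\le C\sum_{j=1}^p\int\log\Big(1+Cn^{-1}t^{-\rho/2}e^{|z|^2/2}\Big)\,dm_j(z).
\]
Because $\rho>2$, we have $\int_0^\infty\log(1+xt^{-\rho/2})\,dt=Cx^{2/\rho}$ and $\int e^{|z|^2/\rho}\,dm_j<\infty$. Hence $J_n\le J_{n-1}+Cn^{-2/\rho}$, and so $J_n\le Cn^{1-2/\rho}$. Lemma~\ref{lem:link} concludes the proof.
\end{proof}

We do not determine the subpolynomial factor in (2). It cannot always be that of Theorem~\ref{thm:main}: for two Gaussian samples on the line, the order is already $n^{-1}\log\log n$ \cite{BL}.

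\section{Examples}\label{sec:examples}

\subsection{Regular measures}\label{sec:regular}
For a positive Lipschitz density on a closed cube, Knothe's triangular map from the uniform measure is bi-Lipschitz. Moreover, every convex body is the image of a cube under a bi-Lipschitz map with constant Jacobian \cite{FP}. So the condition on $\nu_i$ holds whenever $\nu_i$ is carried by a convex body on which its density is Lipschitz and bounded below.

Given any maps $P_i$, let $L_i$ be a cube spanning $\ker P_i$, and let $\gamma$ be uniform on the polytope $[0,1]^d+L_1+\dots+L_p$. On its support, the density of $\nu_i$ is continuous and piecewise polynomial. It is bounded below, since every nonempty fiber of $P_i$ contains a translate of $L_i$. Thus $\gamma$ is regular. On the other hand, Theorem~\ref{thm:main} does not cover marginal densities that vanish at the boundary, such as those of a uniform ball.

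\subsection{Projections in general position}
Suppose that all $d_i$ equal $k$, that $pk>d$, and that $\rank P_S=\min(k|S|,d)$ for all $S$. Then
\[
\kappa=k-\frac{d-k}{p-1}.
\]
For $k=d$ we recover the classical matching rates. For $k=2<d$ we have $\kappa<2$, so the order for regular measures is $1/n$, whatever the number of views. This covers the three coordinate planes of $\R^3$ used in the experiments of \cite{DGS}.

For $k=3$ and $d=5$, three views give $\kappa=2$ and the order $1/n$, with no logarithm, while four views give $n^{-6/7}$. For $k=3$, $d=6$ and $p=5$, we find the order $n^{-8/9}$ announced in the introduction.

\subsection{Vectors with a prescribed sum}
Identify $\R^d$ with $\{x\in(\R^k)^p:\sum_ix_i=0\}$, and take $P_ix=x_i$ and $\lambda_i=1/p$. Then $q(y)=|\sum_iy_i|^2/p^2$ and $\kappa=k/(p-1)$. By Theorem~\ref{thm:gauss}, independent standard Gaussian vectors $X_i^b$ in $\R^k$, with $k>2(p-1)$, satisfy
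\[
\E\min_{\sigma_1,\dots,\sigma_p}\frac1n\sum_{b=1}^n\big|X_1^{\sigma_1(b)}+\dots+X_p^{\sigma_p(b)}\big|^2\asymp n^{-2(p-1)/k},
\]
where the $\sigma_i$ range over the permutations of $[n]$.

\subsection{Image patches}
Let the $P_i$ extract all the $3\times3$ patches of an $L\times L$ image, with $L\ge4$. By the Brunn--Minkowski inequality, $s$ patches cover at least $(\sqrt s+2)^2$ pixels. So, for $|S|=s$,
\[
\frac{e_S}{s-1}\le\frac{9s-(\sqrt s+2)^2}{s-1}=8-\frac4{\sqrt s+1},
\]
with equality for the full family, where $s=(L-2)^2$. Hence $\kappa=8-4/(L-1)$. This lies strictly between the largest overlap of two patches, which is $6$, and the dimension of a patch, which is $9$.

\end{document}
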